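# Stable delay intervals of linear coupled differential-difference systems with undamped distributed delay kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the set of delay lengths $r$ for which a linear coupled differential-difference system (CDDS) is exponentially stable, when its distributed delay kernel is a trigonometric polynomial with $N$ positive frequencies plus an exponentially decaying term. Suppose first that the delay channel is scalar and that no undamped mode is cancelled. Under explicit regularity conditions, we show that the large stabilizing delays are described, with an asymptotically sharp constant, by an inhomogeneous Diophantine inequality of accuracy $1/r$. For observable systems this yields a law which holds for almost every perturbation of the decaying term in a fixed finite-dimensional family. Arbitrarily large stabilizing delays exist if and only if a delay-free frequency condition holds and either $N=1$, or $N=2$ with an irrational frequency ratio. When several channels and cancellations are allowed, we prove that the existence of a stabilizing value of the single delay is undecidable, already for rational data and 38 states.

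## 1. Introduction

Coupled differential-difference systems give a common description of retarded and neutral dynamics (Gu & Liu, 2009). For systems with distributed delays, Seuret *et al.* (2015) obtained stability conditions by expanding the kernel in Legendre polynomials. Feng, Nguang & Seuret (2017) replaced the polynomials by any family satisfying $\boldsymbol f'=M\boldsymbol f$, which suits oscillating kernels. For pointwise delays, conditions of this type were later shown to be necessary at a sufficiently high order (Bajodek *et al.*, 2022). Such tests examine one value of the delay at a time, and they are compared by the stable delay intervals which they detect.

The first example of Feng *et al.* (2017) has the kernel $\sin(\cos 12\tau)$. Six stable intervals are reported there, equally spaced and of nearly equal length. This raises questions which no test at a fixed delay can answer. Can such intervals continue forever? If so, where are they? Can one decide whether a stable interval exists at all?

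For a characteristic function $p(s)-q(s)\mathsf e^{-sr}$ with $p,q$ independent of $r$, stability switches only finitely often under mild hypotheses (Cooke & Grossman, 1982; Cooke & van den Driessche, 1986). An oscillating kernel makes $q$ depend on $r$. The criterion of Beretta & Kuang (2002) treats individual crossings in that situation, but does not describe the stable set as $r\to\infty$. The closest earlier work is the large-delay theory of Lichtner *et al.* (2011), in which roots accumulate along curves after rescaling. We use that idea. However, an undamped mode pins the curve to the imaginary axis, so its stability criterion is never strictly satisfied here. A related critical case occurs for periodic orbits in Sieber *et al.* (2013).

In this paper we show that stability is decided by whether a narrow unstable frequency band fits between consecutive roots. The results are as follows.

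- Theorem 1 locates the large stabilizing delays of regular systems with a scalar channel and no cancelled mode. The phases $(\omega_1r,\dots,\omega_Nr)$ must lie within an explicit distance, of order $1/r$, from one of finitely many points of the torus.
- Theorem 2 gives the law stated in the abstract. For almost every perturbed system of this kind, one frequency or two incommensurate frequencies can sustain arbitrarily large stabilizing delays, whereas two commensurate frequencies or three frequencies cannot.
- Proposition 1 shows, under non-cancellation hypotheses, that large stabilizing delays are generically absent for modes of rank at least two and for periodic kernels with at least two harmonics.
- Theorem 3 shows that, with several channels and no genericity, the existence of a stabilizing delay is undecidable.

Earlier hardness results for delay systems concern many independent delays (Toker & Özbay, 1996). Our reduction borrows from Richardson (1968) and Laczkovich (2003) the idea of scanning many unknowns with one real variable. It does not rest on the sign problem for exponential polynomials, whose decidability was left open in Bell *et al.* (2010) and Chonev *et al.* (2016). The spacing of the characteristic roots supplies the integers.

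## Notation

The imaginary unit is $\mathsf j$, the open right half-plane is $\mathbb C_+$, and $\mathbb T^N=\mathbb R^N/2\pi\mathbb Z^N$. We write $\|x\|_{\mathbb Z}$ for the distance from $x$ to $\mathbb Z$ and $\widehat f$ for the Laplace transform of $f$. The terms *null* and *almost every* refer to Lebesgue measure. We repeatedly use Hurwitz's theorem: if holomorphic functions converge locally uniformly to a function which is not identically zero, then each zero of the limit is a limit of their zeros.

## 2. Preliminaries and Problem Formulations

Consider the CDDS

$$
\begin{aligned}
\dot{\boldsymbol x}(t)&=A\boldsymbol x(t)+B\boldsymbol y(t-r)+\int_0^rK(\tau)\boldsymbol y(t-\tau)\,\mathsf d\tau,\\
\boldsymbol y(t)&=C\boldsymbol x(t)+D\boldsymbol y(t-r),
\end{aligned}\tag{1}
$$

where $\boldsymbol x(t)\in\mathbb R^n$ and $\boldsymbol y(t)\in\mathbb R^\nu$. All data are real and independent of $r$, and $D$ has spectral radius less than one. The characteristic function is

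$$
\chi_r(s)=\det\begin{bmatrix}sI-A&-B\mathsf e^{-sr}-\int_0^rK(\tau)\mathsf e^{-s\tau}\mathsf d\tau\\-C&I-D\mathsf e^{-sr}\end{bmatrix}.\tag{2}
$$

Following the usual spectral criterion for exponential stability (Hale & Verduyn Lunel, 1993), we define the set of stabilizing delays as

$$\mathcal S=\{r>0:\ \chi_r\text{ has no zero in }\overline{\mathbb C}_+\}.$$

Unless stated otherwise, the kernel has the form

$$
K(\tau)=\sum_{k\in\mathcal I}K_k\mathsf e^{\mathsf j\omega_k\tau}+K_{\mathsf d}(\tau),\qquad\int_0^\infty\mathsf e^{\beta\tau}\|K_{\mathsf d}(\tau)\|\,\mathsf d\tau<\infty\ \text{ for some }\beta>0.\tag{3}
$$

Here $N\ge1$, $0<\omega_1<\dots<\omega_N$, and $\mathcal I$ consists of $\pm1,\dots,\pm N$ and possibly $0$. We set $\omega_{-k}=-\omega_k$, $\omega_0=0$, $K_{-k}=\overline K_k$ and $\boldsymbol\omega=(\omega_1,\dots,\omega_N)$. Every kernel generated by $\boldsymbol f'=M\boldsymbol f$ which is bounded on $[0,\infty)$ and has no limit at infinity is of this form.

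Let $a(s)=\det(sI-A)$ and $g(s)=C\operatorname{adj}(sI-A)$.

**Assumption 1.** The channel is scalar, $\nu=1$, and $c_k:=g(\mathsf j\omega_k)K_k\neq0$ for all $k\in\mathcal I$.

For $\theta\in\mathbb T^N$, put $\theta_{-k}=-\theta_k$ and $\theta_0=0$. Under Assumption 1 define

$$
p(s)=a(s)-g(s)\widehat K_{\mathsf d}(s)-\sum_{k\in\mathcal I}\frac{g(s)K_k}{s-\mathsf j\omega_k},\qquad
q(s,\theta)=a(s)D+g(s)B-\sum_{k\in\mathcal I}\frac{g(s)K_k\mathsf e^{\mathsf j\theta_k}}{s-\mathsf j\omega_k}.\tag{4}
$$

Evaluating the integral in (2) gives, for $\operatorname{Re}s>-\beta$,

$$
\chi_r(s)=p(s)-\mathsf e^{-sr}q_r(s),\qquad q_r(s)=q(s,r\boldsymbol\omega)-g(s)\int_0^\infty K_{\mathsf d}(r+\tau)\mathsf e^{-s\tau}\mathsf d\tau.\tag{5}
$$

The last integral is $O(\mathsf e^{-\beta r})$, uniformly in $s$.

For real $\xi$, let $\Psi(\xi,\theta)=|p(\mathsf j\xi)|^2-|q(\mathsf j\xi,\theta)|^2$. This function is even in $\xi$, and it tends to $+\infty$ as $|\xi|\to\infty$ because $|D|<1$. The residues of $p$ and $q$ at $\mathsf j\omega_k$ are $-c_k$ and $-c_k\mathsf e^{\mathsf j\theta_k}$. They have equal modulus, so the double poles of $\Psi$ cancel:

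$$
\Psi(\omega_k+\eta,\theta)=\frac{\alpha_k(\theta)}{\eta}+\Psi_k(\eta,\theta),\tag{6}
$$

with $\Psi_k$ real analytic near $\eta=0$. If $p_k$ and $q_k(\theta)$ are the constant terms of the Laurent series at $\mathsf j\omega_k$, then

$$
\alpha_k(\theta)=2\operatorname{Im}\Big(\overline c_k\big(p_k-\mathsf e^{-\mathsf j\theta_k}q_k(\theta)\big)\Big).\tag{7}
$$

Evenness gives $\alpha_0\equiv0$. We write $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_N):\mathbb T^N\to\mathbb R^N$.

**Definition 1.** A phase $\theta\in\mathbb T^N$ is *resonant* if $\boldsymbol\alpha(\theta)=0$. In that case $\Psi(\cdot,\theta)$ extends analytically to $\mathbb R$. A resonant phase is *nondegenerate* if the Jacobian $\boldsymbol\alpha'(\theta)$ is invertible. It is *admissible* if $\Psi(\xi,\theta)>0$ for all $\xi\in\mathbb R$ and $p$ has no zero in $\overline{\mathbb C}_+$. The system is *regular* if

- (R1) $p$ has no zero on the imaginary axis;
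- (R2) every resonant phase is nondegenerate;
- (R3) $\min_\xi\Psi(\xi,\theta)\neq0$ for every resonant phase $\theta$.

**Remark 1.** None of these conditions involves $r$. By (R2) and compactness, a regular system has finitely many resonant phases. Lemma 4 shows that regularity is generic.

## 3. Mathematical preliminaries

### 3.1. Characteristic roots near an undamped mode

**Lemma 1.** *Let $\ell$ be holomorphic near the disc $|\delta|\le\rho$, with $|\ell'|\le L$ on the disc, and let $r\ge2L$. For $m\in\mathbb Z$ put $M_m=2\pi|m|+|\ell(0)|$. The equation*

$$r\delta-\ell(\delta)=2\pi\mathsf jm\tag{8}$$

*has at most one solution $\delta_m$ in the disc, and it has one if $M_m\le r\rho/2$. Every solution satisfies*

$$
|r\delta_m-2\pi\mathsf jm-\ell(0)|\le\frac{2LM_m}{r},\qquad
\operatorname{Re}\delta_m=\frac{\operatorname{Re}\ell(\mathsf j\operatorname{Im}\delta_m)}{r+\vartheta_m}\ \text{ for some }\vartheta_m\in[-L,L].\tag{9}
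$$

*Proof.* The map $\delta\mapsto(2\pi\mathsf jm+\ell(\delta))/r$ has Lipschitz constant at most $1/2$, and its modulus is at most $M_m/r+|\delta|/2$. This gives uniqueness, existence and $|\delta_m|\le2M_m/r$. The first estimate now follows from $|\ell(\delta)-\ell(0)|\le L|\delta|$. Finally, $r\operatorname{Re}\delta_m=\operatorname{Re}\ell(\delta_m)$, and this differs from $\operatorname{Re}\ell(\mathsf j\operatorname{Im}\delta_m)$ by at most $L|\operatorname{Re}\delta_m|$. □

**Lemma 2.** *Let Assumption 1 hold and $k\in\mathcal I$. For every sufficiently small $\rho>0$ and all sufficiently large $r$, the zeros of $\chi_r$ in $|s-\mathsf j\omega_k|\le\rho$ can be labelled $\mathsf j\omega_k+\delta_m$ by nonzero integers $m$, among which $m=\pm1$ occur. With $\eta_m=\operatorname{Im}\delta_m$, uniformly in $m$,*

$$\eta_m=\frac{2\pi m}{r}\big(1+O(1/r)\big),\tag{10}$$

$$
\operatorname{Re}\delta_m=-\frac{\mu_m\eta_m^2}{2|c_k|^2r}\left[\frac{\alpha_k(r\boldsymbol\omega)}{\eta_m}+\Psi_k(\eta_m,r\boldsymbol\omega)+O(r^2\mathsf e^{-\beta r})\right],\qquad\tfrac12\le\mu_m\le2.\tag{11}
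$$

*Proof.* The functions $\delta\,p(\mathsf j\omega_k+\delta)$ and $\delta\,\mathsf e^{-\mathsf j\omega_kr}q_r(\mathsf j\omega_k+\delta)$ are holomorphic and bounded on a fixed disc, uniformly in $r$. Both equal $-c_k\ne0$ at $\delta=0$. For small $\rho$ neither vanishes, and the second divided by the first is $\mathsf e^{\ell_r(\delta)}$, where $\ell_r(0)=0$ and $|\ell_r'|\le L$ with $L$ independent of $r$. Hence

$$\chi_r(\mathsf j\omega_k+\delta)=p(\mathsf j\omega_k+\delta)\big(1-\mathsf e^{\ell_r(\delta)-r\delta}\big).\tag{12}$$

The zeros of the second factor are the solutions of (8). The solution for $m=0$ is $\delta=0$. It is simple and is cancelled by the pole of $p$. Lemma 1 gives the labelling and (10).

By (6), $\Psi/|p|^2=O(\eta)$ at $\xi=\omega_k+\eta$. Also $|p|^2=|c_k|^2\eta^{-2}(1+O(\eta))$ there. Thus, by (5),

$$
\operatorname{Re}\ell_r(\mathsf j\eta)=\tfrac12\log\Big(1-\frac{\Psi}{|p|^2}\Big)+O(\mathsf e^{-\beta r})
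=-(1+O(\eta))\frac{\eta^2\,\Psi(\omega_k+\eta,r\boldsymbol\omega)}{2|c_k|^2}+O(\mathsf e^{-\beta r}).
$$

Substituting this into (9), and using (6) and $|\eta_m|\ge\pi/r$, proves (11). □

**Remark 2.** The absence of the root $m=0$ is the source of the phenomenon. If $\alpha_k\neq0$, then $\Psi<0$ on one side of $\omega_k$, and roots in that band are unstable. The nearest roots are at distance about $2\pi/r$ from $\mathsf j\omega_k$, so a narrower band is harmless.

### 3.2. Shrinking targets on the torus

Let $\mathcal T_0$ and $\mathcal T_\infty$ be the sets of $\theta\in\mathbb T^N$ for which $\liminf_{r\to\infty}r\operatorname{dist}(r\boldsymbol\omega,\theta)$ is zero and finite, respectively. The following facts are known, and part (b) is a form of a theorem of Kim (2007).

**Lemma 3.**

*(a) If $N=1$, then $\mathcal T_0=\mathbb T^1$.*

*(b) If $N=2$ and $\omega_2/\omega_1\notin\mathbb Q$, then $\mathcal T_0$ has full measure.*

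*(c) If $N=2$ and $\omega_2/\omega_1\in\mathbb Q$, or if $N\ge3$, then $\mathcal T_\infty$ is null.*

*(d) If $\omega_1,\dots,\omega_N$ are rationally independent, then $\mathcal T_0$ is a dense $G_\delta$ set.*

*Proof.* For (a), take $r=(\theta_1+2\pi i)/\omega_1$ with $i\in\mathbb N$.

For (b), the same choice leaves the error $2\pi\|i\gamma-z\|_{\mathbb Z}$ in the second coordinate, where $\gamma=\omega_2/\omega_1$ and $z=(\theta_2-\gamma\theta_1)/2\pi$. By Fubini's theorem it suffices to show that, for all $c>0$ and $i_0$, the set

$$\mathcal E=\{z:\ \|i\gamma-z\|_{\mathbb Z}\ge c/i\text{ for all }i\ge i_0\}$$

is null. For every $z$ there are infinitely many $i$ with $\|i\gamma-z\|_{\mathbb Z}<3/i$ (Hardy & Wright, 1979, Theorem 440). For such $i\ge i_0$, the interval of radius $(3+c)/i$ about $z$ contains an open interval of radius $c/i$ which misses $\mathcal E$. Thus $\mathcal E$ has no density point and is null.

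For (c), a rational ratio confines $\mathcal T_\infty$ to a closed curve in $\mathbb T^2$. If $N\ge3$, the points within $c/i$ of the segment $\{r\boldsymbol\omega:i\le r\le i+1\}$ form a set of measure $O(i^{1-N})$. This is summable, so the Borel–Cantelli lemma applies for each $c\in\mathbb N$.

For (d), $\mathcal T_0=\bigcap_{i}\bigcup_{r>i}\{\theta:\operatorname{dist}(r\boldsymbol\omega,\theta)<1/(ir)\}$. Each union is open, and it is dense by Kronecker's theorem. Baire's theorem completes the proof. □

## 4. Main results on stable delay intervals

### 4.1. Location of the large stabilizing delays

For a nondegenerate admissible phase $\theta^*$ define

$$
\Lambda_{\theta^*}(r)=r\,\min_{z\in\mathbb Z^N}\ \max_{1\le k\le N}\ \frac{\big|\nabla\alpha_k(\theta^*)\cdot(r\boldsymbol\omega-\theta^*-2\pi z)\big|}{2\pi\,\Psi(\omega_k,\theta^*)}.\tag{13}
$$

This is $r$ times the distance from $r\boldsymbol\omega$ to $\theta^*$ in a norm determined by the system.

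**Theorem 1.** *Let Assumption 1 hold and let $0<\varepsilon<1$.*

*(a) If $\theta^*$ is a nondegenerate admissible phase, then every sufficiently large $r$ with $\Lambda_{\theta^*}(r)\le1-\varepsilon$ belongs to $\mathcal S$.*

*(b) If the system is regular, then every sufficiently large $r\in\mathcal S$ satisfies $\Lambda_{\theta^*}(r)\le1+\varepsilon$ for some admissible phase $\theta^*$. In particular, $\mathcal S$ is bounded if there is no admissible phase.*

*Proof.* (a) The delays under consideration satisfy $\operatorname{dist}(r\boldsymbol\omega,\theta^*)=O(1/r)$. By Taylor's formula,

$$r|\alpha_k(r\boldsymbol\omega)|\le2\pi(1-\varepsilon)\Psi(\omega_k,\theta^*)+O(1/r),\qquad k\in\mathcal I,\ k\ge0,$$

where the case $k=0$ holds because $\alpha_0\equiv0$. Choose $\rho$ in Lemma 2 so small that $\Psi_k(\eta,\theta)\ge(1-\varepsilon/2)\Psi(\omega_k,\theta^*)$ for $|\eta|\le\rho$ and $\theta$ near $\theta^*$. By (10) and $|m|\ge1$, the bracket in (11) is at least $\frac\varepsilon2\Psi(\omega_k,\theta^*)-o(1)$. Hence, for large $r$, all zeros in the discs $|s-\mathsf j\omega_k|\le\rho$ with $k\ge0$ have negative real part. Conjugation covers $k<0$.

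Let $\Omega$ be $\overline{\mathbb C}_+$ with the open discs removed. The function $F=q(\cdot,\theta^*)/p$ is holomorphic on $\overline{\mathbb C}_+$ and tends to $D$ at infinity. On the imaginary axis $|F|\le1$, with equality only at the points $\mathsf j\omega_k$. Since $|D|<1$, the maximum principle gives $\sup_\Omega|F|<1$. The function $g/p$ is bounded on $\Omega$, so (4) and (5) show that $q_r/p\to F$ uniformly on $\Omega$. Therefore $|\mathsf e^{-sr}q_r/p|<1$ on $\Omega$ for large $r$, and $\chi_r$ has no zero there.

(b) Let $r\to\infty$ along a sequence in $\mathcal S$ with $r\boldsymbol\omega\to\theta^*$ in $\mathbb T^N$. By compactness, it suffices to prove that $\theta^*$ is admissible and that $\limsup\Lambda_{\theta^*}(r)\le1$.

By (5), $\chi_r\to p$ locally uniformly in $\mathbb C_+$. Hurwitz's theorem and (R1) show that $p$ has no zero in $\overline{\mathbb C}_+$.

Suppose that $\Psi(\xi,\theta^*)<0$ for some $\xi$ different from all $\omega_k$. Along a subsequence, $\mathsf e^{-\mathsf j\xi r}\to w$ with $|w|=1$, and

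$$\chi_r(\mathsf j\xi+\zeta/r)\to p(\mathsf j\xi)-w\,\mathsf e^{-\zeta}q(\mathsf j\xi,\theta^*)$$

locally uniformly in $\zeta$. The limit has a zero with $\operatorname{Re}\zeta=\log|q/p|>0$, which contradicts $r\in\mathcal S$. Thus $\Psi(\cdot,\theta^*)\ge0$. A simple pole changes sign, so (6) forces $\boldsymbol\alpha(\theta^*)=0$. By (R3), $\theta^*$ is admissible.

The bracket in (11) is positive for both $m=1$ and $m=-1$. By (10),

$$r|\alpha_k(r\boldsymbol\omega)|\le2\pi\Psi(\omega_k,\theta^*)+o(1),\qquad k=1,\dots,N.$$

Since $\boldsymbol\alpha'(\theta^*)$ is invertible, this gives $\operatorname{dist}(r\boldsymbol\omega,\theta^*)=O(1/r)$. Replacing $\alpha_k$ by its linear part then changes the left side by $O(1/r)$. Hence $\Lambda_{\theta^*}(r)\le1+o(1)$. □

The next consequence limits dissipative performance at long delays and needs no regularity.

**Corollary 1.** *Under Assumption 1 there is $c>0$ such that, for all sufficiently large $r\in\mathcal S$, the function $\chi_r$ has a zero with real part at least $-1/(cr^3)$. If a disturbance $D_1\boldsymbol w(t)$ is added to the first equation of (1), and $g(\mathsf j\omega_k)D_1\ne0$ for some $k\in\mathcal I$, then $c$ can be chosen so that the $\mathbb L^2$ gain from $\boldsymbol w$ to $y$ is at least $cr$.*

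*Proof.* Positivity of the bracket in (11) for $m=\pm1$ gives $\alpha_k(r\boldsymbol\omega)=O(1/r)$. The bracket is therefore bounded, and $\operatorname{Re}\delta_1=O(r^{-3})$. At $\delta=\mathsf j\eta_1$, the exponent in (12) differs from $-2\pi\mathsf j$ by $O(r^{-2})$, while $p=O(r)$. Hence $\chi_r(\mathsf j\omega_k+\mathsf j\eta_1)=O(1/r)$. The transfer function from $\boldsymbol w$ to $y$ is $gD_1/\chi_r$, which proves the second claim. □

### 4.2. The generic law

Suppose that $(C,A)$ is observable. Then $b\mapsto g(s)b$ is a bijection from $\mathbb R^n$ onto the real polynomials of degree less than $n$, so there is $b$ with $g(s)b\equiv1$. We keep the matrices and all undamped modes fixed, and perturb only the decaying term:

$$K^v(\tau)=K(\tau)+b\,\mathsf e^{-\tau}\sum_{i=0}^{2N+1}v_i\tau^i,\qquad v\in\mathbb R^{2N+2}.\tag{14}$$

This is genericity in the sense of prevalence (Hunt *et al.*, 1992). A superscript $v$ refers to the perturbed system. The function $q$ and the numbers $c_k$ do not change, and (4), (7) give

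$$p^v(s)=p(s)-\frac{w_v(s)}{(s+1)^{2N+2}},\qquad\boldsymbol\alpha^v(\theta)=\boldsymbol\alpha(\theta)+\mathcal Lv.\tag{15}$$

Here $v\mapsto w_v$ is a linear bijection onto the real polynomials of degree at most $2N+1$. The linear map $\mathcal L$ does not depend on $\theta$. It is onto $\mathbb R^N$, because $c_k\neq0$ and the complex values $w_v(\mathsf j\omega_1),\dots,w_v(\mathsf j\omega_N)$ can be prescribed freely.

**Lemma 4.** *Let Assumption 1 hold and let $(C,A)$ be observable. Then the system with kernel $K^v$ is regular for almost every $v$.*

*Proof.* For (R1), fix all coefficients of $w_v$ except those of $1$ and $s$. For $\xi\neq0$ different from the $\omega_k$, the equation $p^v(\mathsf j\xi)=0$ determines these two coefficients as smooth functions of $\xi$. The resulting curves are null in the plane. The equation $p^v(0)=0$ excludes at most a line.

Condition (R2) says that $-\mathcal Lv$ is a regular value of $\boldsymbol\alpha$. This holds almost everywhere by Sard's theorem.

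For (R3), write $w_v=w^0+(\lambda_0+\lambda_1s)\prod_{k=1}^N(s^2+\omega_k^2)$ with $\deg w^0<2N$. The resonant phases depend only on $w^0$, and for almost every $w^0$ there are finitely many. Fix such a $w^0$ and one resonant phase $\theta$. Then $\Psi^v(\xi,\theta)$ is quadratic in $\lambda=(\lambda_0,\lambda_1)$, with coefficients analytic in $\xi\in\mathbb R$, and

$$
\frac{\partial\Psi^v}{\partial\lambda_i}=-2\operatorname{Re}\Big((\mathsf j\xi)^i\,\overline{p^v(\mathsf j\xi)}\,h(\mathsf j\xi)\Big),\qquad h(s)=\frac{\prod_{k=1}^N(s^2+\omega_k^2)}{(s+1)^{2N+2}}.
$$

Consider the open set of $(\xi,\lambda)$ for which $\mathsf j\xi$ is not a zero of $p^v$. If $\xi\ne0$, the product $\overline{p^v}h$ is finite and nonzero, also in the limit $\xi\to\pm\omega_k$. Hence one of the two derivatives is nonzero. At $\xi=0$, the derivative with $i=0$ is nonzero if $0\notin\mathcal I$, and the one with $i=1$ is nonzero if $0\in\mathcal I$.

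Thus $0$ is a regular value of $(\xi,\lambda)\mapsto\Psi^v$ on this open set. Apply Sard's theorem to the projection of the zero set onto $\lambda$. For almost every $\lambda$, all zeros of $\xi\mapsto\Psi^v(\xi,\theta)$ in the open set are simple. Together with (R1), this excludes a minimum equal to zero. □

**Theorem 2.** *Let Assumption 1 hold, let $(C,A)$ be observable, and consider the kernels (14).*

*(a) For almost every $v$, the set $\mathcal S^v$ is unbounded if and only if the perturbed system has an admissible phase and*

$$N=1,\qquad\text{or}\qquad N=2\ \text{ and }\ \omega_2/\omega_1\notin\mathbb Q.$$

*In that case $\mathcal S^v$ has infinitely many components, and those near a large $r$ have length $O(1/r)$.*

*(b) If the system with $v=0$ has a nondegenerate admissible phase, then so has the system with any $v$ in a neighbourhood $\mathcal U$ of $0$. If moreover $\omega_1,\dots,\omega_N$ are rationally independent, then $\mathcal S^v$ is unbounded for all $v$ in a dense $G_\delta$ subset of $\mathcal U$.*

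*Proof.* (a) By Lemma 4 we may assume regularity. By Theorem 1, $\mathcal S^v$ is unbounded if some admissible phase lies in $\mathcal T_0$, and it is bounded if no admissible phase lies in $\mathcal T_\infty$.

Let $\mathcal Z\subset\mathbb T^N$ be any null set. Then $\boldsymbol\alpha(\mathcal Z)$ is null in $\mathbb R^N$, because $\boldsymbol\alpha$ is Lipschitz. By (15), a resonant phase can lie in $\mathcal Z$ only if $-\mathcal Lv\in\boldsymbol\alpha(\mathcal Z)$. Since $\mathcal L$ is onto, this happens only for a null set of $v$.

In the two cases displayed in the theorem, take $\mathcal Z=\mathbb T^N\setminus\mathcal T_0$. In all other cases take $\mathcal Z=\mathcal T_\infty$. These sets are null by Lemma 3, and the equivalence follows. Finally, Theorem 1(b) confines $\omega_1r$, modulo $2\pi$, to an $O(1/r)$ neighbourhood of a finite set. This proves the statement on components.

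(b) By (15) and the inverse function theorem, the given phase continues as a nondegenerate resonant phase $\theta^*(v)=\boldsymbol\alpha^{-1}(-\mathcal Lv)$. This map is continuous and open near $v=0$.

On $\overline{\mathbb C}_+$ the function $|p|$ is bounded away from zero and $p^v-p$ is uniformly small, so $p^v$ has no zero there. By (6), $\Psi^v(\xi,\theta^*(v))$ is jointly continuous in $(\xi,v)$. It tends to $+\infty$ with $|\xi|$, uniformly for small $v$. Hence $\theta^*(v)$ is admissible in a neighbourhood $\mathcal U$ of $0$.

The preimage of a dense $G_\delta$ set under a continuous open map is a dense $G_\delta$ set. Lemma 3(d) and Theorem 1(a) finish the proof. □

**Remark 3.** For $N\ge3$ rationally independent frequencies, both behaviours are dense in $\mathcal U$. Almost every system is unstable for all large delays, while a residual set of systems has arbitrarily large stabilizing delays. Section 5.2 shows that the hypothesis on the phase in (b) can be met for every choice of frequencies.

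The mechanism behind Theorem 2 is a count of equations against phases. In the following two situations there are more equations than phases.

**Proposition 1.** *Let $\operatorname{rank}C=\nu$, and assume one of the following.*

*(a) The kernel has the form (3) and $\nu\ge2$.*

*(b) The channel is scalar, and $K$ is periodic and locally integrable. In this case let $N=2$, and let $K_1,K_2$ be the Fourier coefficients of $K$ at two distinct positive harmonics $\omega_1,\omega_2$.*

*Suppose that $G_k=C(\mathsf j\omega_kI-A)^{-1}$ exists and $G_kK_k\ne0$ for $k=1,\dots,N$. In case (a), suppose also that some $G_kK_k$ has rank at least two. Add $V(\tau)=\mathsf e^{-\tau}\sum_{i=0}^{2N-1}V_i\tau^i$ to the kernel. Then $\mathcal S$ is bounded for almost every choice of the matrices $V_i\in\mathbb R^{n\times\nu}$.*

*Proof.* Let $r\to\infty$ in $\mathcal S$. After passing to a subsequence, $r\boldsymbol\omega\to\theta$ in case (a), and $r\to\theta$ modulo the period in case (b). Put $s=\mathsf j\omega_k+\delta$ with $\delta=\pm2\pi\mathsf j/r+\zeta/r^2$. Then $\mathsf e^{-\delta r}\to1$ and $\int_0^r\mathsf e^{-\delta\tau}\mathsf d\tau\to\pm\zeta/(2\pi\mathsf j)$, which gives the contribution of the $k$th mode to (2).

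The remaining part of the kernel contributes a limit which is independent of $\zeta$ and of the sign. In case (a) this follows directly from (3). In case (b), the function $U(\tau)=\int_0^\tau(K(t)\mathsf e^{-\mathsf j\omega_kt}-K_k)\,\mathsf dt$ is periodic, and

$$\int_0^rU'(\tau)\mathsf e^{-\delta\tau}\mathsf d\tau=U(r)\mathsf e^{-\delta r}+\delta\int_0^rU(\tau)\mathsf e^{-\delta\tau}\mathsf d\tau\to U(\theta).$$

Indeed, the mean of $U$ contributes a multiple of $1-\mathsf e^{-\delta r}$ to the last term. The rest contributes $O(1/r)$, after one more integration by parts. Consequently, locally uniformly in $\zeta$,

$$\frac{\chi_r(s)}{a(s)}\to\det\Big(X_k(\theta)-G_k\widehat V(\mathsf j\omega_k)\mp\frac{\zeta}{2\pi\mathsf j}G_kK_k\Big).\tag{16}$$

Here $X_k$ is independent of $V$. It is smooth in case (a) and absolutely continuous in case (b).

Let $\mathcal Z_k$ be the set of $X\in\mathbb C^{\nu\times\nu}$ for which $z\mapsto\det(X-zG_kK_k)$ vanishes identically or has only real roots. If $X_k(\theta)-G_k\widehat V(\mathsf j\omega_k)\notin\mathcal Z_k$, then for one sign the limit (16) has an isolated zero with $\operatorname{Re}\zeta>0$. This contradicts $r\in\mathcal S$. Hence

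$$G_k\widehat V(\mathsf j\omega_k)\in X_k(\theta)-\mathcal Z_k,\qquad k=1,\dots,N.\tag{17}$$

The tuple on the left is a surjective linear function of the $V_i$. It remains to show that the tuples satisfying (17) for some $\theta$ form a null set.

In case (b), each $\mathcal Z_k$ is a real line in $\mathbb C$. Modulo these lines, (17) places the tuple on an absolutely continuous plane curve, which is null.

In case (a), reduce $G_kK_k$ to $I_\varrho\oplus0$ by invertible row and column operations. If $X\in\mathcal Z_k$, then either its lower right block is singular, or the Schur complement $Y$ of that block has real spectrum. The first alternative has real codimension two. The second requires $\operatorname{tr}Y$ and $\operatorname{tr}Y^2$ to be real, which has codimension $\min(\varrho,2)$. Thus $\prod_k\mathcal Z_k$ lies in a semialgebraic set of codimension at least $N+1$. Its translates along a smooth $N$-parameter family form a null set. □

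### 4.3. Undecidability without genericity

Consider the special case of (1) given by

$$\dot{\boldsymbol x}(t)=A\boldsymbol x(t)+\int_0^rK(\tau)\boldsymbol x(t-\tau)\,\mathsf d\tau,\qquad K(\tau)=\mathbf K\big(\mathsf e^{M\tau}\boldsymbol f_0\otimes I_n\big).\tag{18}$$

**Theorem 3.** *No algorithm decides, from rational $A,\mathbf K,M,\boldsymbol f_0$, whether (18) is exponentially stable for some $r>0$. This holds even if $n=38$, the kernel is bounded on $[0,\infty)$, and $\mathcal S$ is known to be either empty or unbounded. The size of $M$ is not fixed.*

The proof uses a characteristic function which tests whether an interval contains a multiple of $2\pi$. For $0<t_1<t_2$ let

$$
\phi(s)=(s+1)(s^2+2s+2)-\big(2-u_0+(2+u_1)s\big)\mathsf e^{-sr},\qquad u_0=\frac{t_1^2t_2^2}{4r^4},\quad u_1=\frac{t_1^2+t_2^2}{4r^2}.\tag{19}
$$

**Lemma 5.** *There is a positive integer $c_*$ such that the following holds whenever $t_2\ge1$, $0<\varepsilon\le1$ and $r\varepsilon\ge c_*t_2^3$.*

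*(a) If $[t_1+\varepsilon,t_2-\varepsilon]$ meets $2\pi\mathbb Z$, then $\phi$ has a zero in $\mathbb C_+$.*

*(b) If $[t_1-\varepsilon,t_2+\varepsilon]$ misses $2\pi\mathbb Z$, then $\phi$ has no zero in $\overline{\mathbb C}_+$.*

*Proof.* Write $\phi=p_*-q_*\mathsf e^{-sr}$ and $F=q_*/p_*$. We have $u_0,u_1\le c_*^{-2}$. For $u_0=u_1=0$ the quotient is $F_0=2/(s^2+2s+2)$, with $F_0(0)=1$ and $|F_0(\mathsf j\xi)|^2=4/(4+\xi^4)$.

Fix a small $\rho$. If $c_*$ is large, then $|F|<1$ on $\overline{\mathbb C}_+\cap\{|s|\ge\rho\}$. On the disc $|s|\le\rho$ we have $F=\mathsf e^\ell$, where $\ell$ is real on the real axis, $-1\le\ell(0)<0$, and $|\ell'|\le L$ for an absolute constant $L$. The zeros of $\phi$ in the disc are the points $\delta_m$ of Lemma 1. By uniqueness $\delta_0$ is real, and by (9) it is negative.

For $m\ne0$ put $t=r\operatorname{Im}\delta_m$. By (9), $|t-2\pi m|\le16L|m|/r$, so $|t|\ge5|m|$ for large $c_*$. Also by (9), the sign of $\operatorname{Re}\delta_m$ is opposite to the sign of

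$$
r^4\big(|p_*|^2-|q_*|^2\big)(\mathsf jt/r)=(t^2-t_1^2)(t^2-t_2^2)+\frac1{r^2}\Big(t^6-\frac{(t_1^2+t_2^2)^2t^2}{16}-\frac{t_1^4t_2^4}{16r^2}\Big).\tag{20}
$$

If $|t|>2t_2$, both terms are positive. If $|t|\le2t_2$, the second term has modulus at most $64t_2^6/r^2<\varepsilon^2/4$. Whenever $|m|\le t_2$, and in particular when $|t|\le2t_2$, we have $|t-2\pi m|\le\varepsilon/2$.

In case (a), choose $2\pi m\in[t_1+\varepsilon,t_2-\varepsilon]$. The root $\delta_m$ exists by Lemma 1, and the first term of (20) is at most $-\varepsilon^2/4$. Thus $\operatorname{Re}\delta_m>0$.

In case (b), every $|t|\le2t_2$ which occurs lies outside $[t_1-\varepsilon/2,t_2+\varepsilon/2]$. The first term is then at least $\varepsilon^2/4$, so every root in the disc has negative real part. □

*Proof of Theorem 3.* No algorithm decides whether a polynomial $P\in\mathbb Z[X_1,\dots,X_9]$ has a zero in $\mathbb N_0^9$ (Matiyasevich's nine unknowns theorem; see Jones, 1982). From $P$ we construct a system for which $\mathcal S$ is unbounded if $P$ has such a zero, and empty otherwise.

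*Step 1: delay-dependent coefficients.* Let $\sigma_1,\dots,\sigma_{11}$ be the square roots of the first eleven primes. Let $\mathcal B$ be the rational span of the monomials in $\cos\sigma_i\tau$ and $\sigma_i\sin\sigma_i\tau$, and of these monomials multiplied by $\tau^l\mathsf e^{-\tau}$, $l\in\mathbb N_0$. Its elements are bounded and have rational values at $0$. Any finitely many of them are rational combinations of the entries of $\mathsf e^{M\tau}\boldsymbol f_0$, for computable rational $M,\boldsymbol f_0$. The space $\mathcal B$ is closed under differentiation, and

$$b(r)\mathsf e^{-sr}=b(0)+\int_0^r\big(b'(\tau)-s\,b(\tau)\big)\mathsf e^{-s\tau}\mathsf d\tau.$$

Let $\pi_0$ be a monic rational polynomial of degree $d$ and let $b_0,\dots,b_{d-2}\in\mathcal B$. By the last identity, $\pi_0(s)-\mathsf e^{-sr}\sum_ib_i(r)s^i$ is the characteristic function of a $d$-dimensional system (18) in companion form, with a bounded kernel. The stabilizing set of a block diagonal system is the intersection of the stabilizing sets of its blocks.

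*Step 2: the system.* Define eleven nonnegative functions of $r$ by

$$(Y_1,\dots,Y_9,W,E)=\big(r\cos^{4096}(\sigma_ir)\big)_{i=1}^{11},\tag{21}$$

and put $X=Y/W$ and $Z=1+\sum_iX_i$. By bounding the partial derivatives of $P$, compute a polynomial $\Gamma$ with nonnegative integer coefficients and $\Gamma(0)\ge1$ such that

$$|P(X')-P(X)|\le\Gamma(X)\|X'-X\|_\infty\quad\text{for }X\ge0,\ \|X'-X\|_\infty\le1.$$

Consider the four inequalities

$$(W-6)(7-W)>0,\quad1-2EZ\,\Gamma(X)>0,\quad1-4P(X)^2>0,\quad rE-c_*(11Z)^3>0.\tag{22}$$

After clearing powers of $W$, which is positive by the first inequality, each reads $h(r)>0$ with $\mathsf e^{-r}h(r)\in\mathcal B$. For each of them include a block with characteristic function

$$(s+1)^2-\big(1-\mathsf e^{-r}h(r)\big)\mathsf e^{-sr}.$$

If $h(r)\le0$, this function has a real zero $s\ge0$. If $0<\mathsf e^{-r}h(r)<2$, it has no zero in $\overline{\mathbb C}_+$.

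Include also ten blocks (19), with

$$(t_1,t_2)=(W,\,3W/2)\qquad\text{and}\qquad(t_1,t_2)=(Y_i+E,\ Y_i+W-E),\quad i=1,\dots,9.\tag{23}$$

The factors $r$ in (21) cancel in (19), so $u_0,u_1\in\mathcal B$. The total dimension is $4\cdot2+10\cdot3=38$.

*Step 3: a stabilizing delay gives a zero of $P$.* Let $r\in\mathcal S$. Then (22) holds, so $6<W<7$ and $0<E<1/2$. Each pair in (23) satisfies $0<t_1<t_2$ and $1\le t_2\le11Z$. Hence Lemma 5 applies with $\varepsilon=E$.

The first pair gives $2\pi\notin[W+E,3W/2-E]$, and therefore $2\pi<W+E$. The other pairs show that $[Y_i+2E,\,Y_i+W-2E]$ misses $2\pi\mathbb Z$. Thus $W-4E<2\pi$, and so $|W-2\pi|<4E$.

Let $m_i\ge0$ be the largest integer with $2\pi m_i<Y_i+2E$. Then $2\pi(m_i+1)>Y_i+W-2E$, which gives $|2\pi m_i-Y_i|<3E$. Since $Y_i=WX_i$,

$$2\pi|m_i-X_i|\le3E+4EX_i,\qquad\text{so that}\qquad\|m-X\|_\infty\le EZ<1.$$

By (22), $|P(m)|\le|P(X)|+EZ\,\Gamma(X)<1$. As $P(m)$ is an integer, $P(m)=0$.

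*Step 4: a zero of $P$ gives arbitrarily large stabilizing delays.* Let $P(m)=0$ with $m\in\mathbb N_0^9$. Take $Y=2\pi m$ and $W=2\pi+E/2$ with $E>0$ small. The first three inequalities of (22) hold at this point, and all ten intervals $[t_1,t_2]$ in (23) are at positive distance from $2\pi\mathbb Z$. These properties hold uniformly on a nearby box $\prod_i[a_i,b_i]$ with $0<a_i<b_i$.

If $r$ is large and the vector (21) lies in this box, then the fourth inequality holds as well, and $0<\mathsf e^{-r}h(r)<2$ for all four functions $h$. By Lemma 5(b), $r\in\mathcal S$. It remains to show that (21) enters the box at arbitrarily large $r$.

Choose $\gamma>0$ with $(1+\gamma)a_i<b_i$ for all $i$. For $R\le r\le(1+\gamma)R$ it suffices that

$$a_i/R\le\cos^{4096}(\sigma_ir)\le b_i/\big((1+\gamma)R\big),\qquad i=1,\dots,11.$$

For large $R$, this holds when each $\sigma_ir$ lies, modulo $2\pi$, in a suitable arc of length $\eta=cR^{-1/4096}$, with $c>0$ fixed.

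For $z\in\mathbb Z^{11}\setminus\{0\}$, the number $z\cdot\sigma$ is a nonzero algebraic integer of degree at most $2048$, and its conjugates are $O(|z|)$. Its norm has modulus at least one, so $|z\cdot\sigma|\ge c'|z|^{-2048}$.

Let $f\ge0$ be a function of mean one on $\mathbb T^{11}$, formed as a product of rescaled copies of a fixed smooth bump supported in the arcs. Its Fourier coefficients satisfy $|f_z|=O((1+\eta|z|)^{-l})$ for every $l$. Hence

$$
\int_R^{(1+\gamma)R}f(r\sigma)\,\mathsf dr\ \ge\ \gamma R-\sum_{z\ne0}\frac{2|f_z|}{|z\cdot\sigma|}\ =\ \gamma R-O(\eta^{-2059})\ =\ \gamma R-O(R^{2059/4096}).
$$

This is positive for large $R$, so the required $r$ exists. □

## 5. Examples

### 5.1. A scalar system with infinitely many stable intervals

Consider

$$\dot x(t)=-3x(t)-4\int_0^r\cos\tau\;x(t-\tau)\,\mathsf d\tau.\tag{24}$$

Here $N=1$ and

$$
p(s)=\frac{(s+1)(s^2+2s+3)}{s^2+1},\qquad q(s,\theta)=\frac{4(s\cos\theta-\sin\theta)}{s^2+1},\qquad\Psi(\xi,\theta)=1+\xi^2+\frac{8\cos2\theta}{1-\xi^2}.
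$$

Thus $\alpha_1(\theta)=-4\cos2\theta$. The four resonant phases are the odd multiples of $\pi/4$. At each of them $|\alpha_1'|=8$ and $\Psi=1+\xi^2$, so the system is regular and all four are admissible.

Let $r_i=\pi/4+i\pi/2$. By Theorem 1, for every $\varepsilon\in(0,1)$ and all sufficiently large $r$, the system (24) is

- exponentially stable if $|r-r_i|\le(1-\varepsilon)\pi/(2r)$ for some $i$;
- not exponentially stable if $|r-r_i|>(1+\varepsilon)\pi/(2r)$ for all $i$.

The stable intervals therefore continue forever, with lengths asymptotic to $\pi/r$.

**Remark 4.** The intervals in the first example of Feng *et al.* (2017) do stop. There $\chi_r(s)$ converges, for $s>0$, to $s-0.33+5\widehat\varphi(s)$ with $\varphi(\tau)=\sin(\cos12\tau)$. Since $\varphi$ is even and periodic with mean zero, $\widehat\varphi(s)\to0$ as $s\downarrow0$. The limit function thus changes sign on $(0,\infty)$, and $\chi_r$ has a positive zero for all large $r$.

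### 5.2. Any number of frequencies

For arbitrary $0<\omega_1<\dots<\omega_N$, and for $\kappa_k>0$ with $\kappa:=\sum_{k=1}^N\kappa_k<1/2$, consider

$$\dot x(t)=-x(t)-\sum_{k=1}^N\kappa_k\int_0^r(\cos\omega_k\tau-\omega_k\sin\omega_k\tau)\,x(t-\tau)\,\mathsf d\tau.\tag{25}$$

With $\kappa_{-k}=\kappa_k$ we have $c_k=-\kappa_k(1+\mathsf j\omega_k)/2$ and $p(s)=s+1+q(s,0)$, where

$$\frac{q(s,0)}{s+1}=\sum_{k=1}^N\frac{\kappa_ks}{s^2+\omega_k^2}-\frac{\kappa}{s+1}.$$

Hence $\operatorname{Re}\big(p(s)/(s+1)\big)\ge1-\kappa$ on $\overline{\mathbb C}_+$ away from the poles, and $\Psi(\xi,0)=1+\xi^2-2\kappa>0$. The phase $\theta=0$ is therefore admissible. Since $\operatorname{Im}(\overline c_kc_l)=\kappa_k\kappa_l(\omega_l-\omega_k)/4$, formula (7) gives

$$
\alpha_k(\theta)=2\sum_{l\in\mathcal I\setminus\{k\}}\operatorname{Im}(\overline c_kc_l)\frac{\theta_l-\theta_k}{\omega_k-\omega_l}+O(|\theta|^2)=\kappa\kappa_k\theta_k+O(|\theta|^2).
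$$

The phase is thus nondegenerate, as required in Theorem 2(b). By Theorem 1(a), (25) is exponentially stable for all sufficiently large $r$ such that

$$r\,\Big\|\frac{\omega_kr}{2\pi}\Big\|_{\mathbb Z}\le(1-\varepsilon)\,\frac{1+\omega_k^2-2\kappa}{\kappa\kappa_k},\qquad k=1,\dots,N.$$

For instance, let $\boldsymbol\omega=(1,\sqrt2)$ and $\kappa_1=\kappa_2=1/5$. At $r=2\pi i$ the condition reduces to $2\pi i\,\|i\sqrt2\|_{\mathbb Z}\le27.5(1-\varepsilon)$. The system is therefore stable at $r=2\pi i$ for every sufficiently large denominator $i$ of a continued fraction convergent of $\sqrt2$.

## 6. Conclusion

For regular CDDSs with a scalar channel and uncancelled undamped modes, the large stabilizing delays have been described by the Diophantine inequality in Theorem 1. For observable systems under generic perturbations, they can persist only with one frequency or with two incommensurate frequencies. With a scalar channel and uncancelled modes, the decay rate at large stabilizing delays is at most of order $r^{-3}$. With several channels and no genericity, the existence of a stabilizing delay is undecidable.

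Three questions remain open. The analysis does not cover several channels in which every undamped mode has rank one. It gives no explicit value of $r$ beyond which Theorem 1 applies. We also do not know whether undecidability persists for a scalar channel.
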